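\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{physics}[equation]{Physics}
\newtheorem{notation}[equation]{Notation}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BR}{\mathbb{BR}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\vN}{\mathbf{vN}}
\newcommand{\Prob}{\mathbf{Prob}}
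\newcommand{\id}{\mathrm{id}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\w}{\omega}
\newcommand{\vf}{\varphi}

\title{A functorial characterization of entropy change\\ for von~Neumann algebras of all types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parzygnat characterized the change of von~Neumann entropy along $*$-homomorphisms of finite-dimensional $C^*$-algebras as a functor. We solve the corresponding problem for finite-index morphisms of von~Neumann algebras with separable preduals and finite-dimensional centres, including non-injective and type~III algebras. On each commensurability class of factors, every continuous, orthogonally affine functor that vanishes on pure morphisms is a multiple of one explicit functor plus a charge, which is an affine term given by a grading of the irreducible subfactors. On a subfactor, the explicit functor is half the logarithm of the minimal index minus an Araki relative entropy. No inequality is assumed. A symmetry under the basic construction removes the charge. We also prove that no larger category of such algebras, closed under direct sums, carries a normalized solution. In this sense the axioms force finite index.
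\end{abstract}

\tableofcontents

\section{Introduction and outline}

Baez, Fritz, and Leinster recovered the Shannon entropy from the information lost along maps of finite probability spaces~\cite{BFL}. Parzygnat found the quantum version of their theorem~\cite{Pa}. He considered numbers $H_f(\w)$ attached to a $*$-homomorphism $f:N\to M$ of finite-dimensional $C^*$-algebras and a state $\w$ on $M$, subject to the functoriality condition
\begin{equation}\label{eq:functor}
H_{f\circ g}(\w)=H_f(\w)+H_g(\w\circ f).
\end{equation}
He required $H_f$ to be continuous and \emph{orthogonally affine}, meaning affine on pairs of orthogonal states that remain orthogonal on $N$. For $N=\CC$, he also required it to be non-negative and zero on pure states. The conclusion is that $H_f(\w)$ is proportional to the entropy of $\w$ minus the entropy of $\w\circ f$.

In finite dimensions, speaking of entropy change rather than entropy is a matter of taste. The algebra $\CC$ is an initial object, so every solution of~\eqref{eq:functor} is a difference of state functions~\cite[Section~4]{Pa}. For the type~III algebras of quantum field theory, the distinction matters. Their states have no finite von~Neumann entropy, but the axioms for a change of entropy still make sense. We determine what these axioms single out, and on which morphisms they can hold.

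The finite-dimensional proof decomposes a state into orthogonal pure states and compares it with a classical distribution. A factor of type~II or~III has no normal pure states, and there need not be a state function to work with (Example~\ref{ex:shift}). Moreover, a non-injective factor is not generated by an increasing sequence of matrix algebras. We therefore study the numbers
\[
J_M(\vf,\psi):=H_{\Delta_M}(\vf\oplus\psi),\qquad \Delta_M:M\to M\oplus M,\quad x\mapsto x\oplus x,
\]
which measure the cost of forgetting a classical bit that is correlated with $M$. They form a symmetric $2$-cocycle on the cone of positive functionals, and they determine every $H_f$ up to an affine term. Our main analytic result, Theorem~\ref{thm:faddeev}, says that each factor carries only one such cocycle, up to scale. For $M=\CC$, this is Faddeev's characterization of the Shannon entropy.

A \emph{multifactor} will mean a finite direct sum of factors with separable preduals. We call $(f,\w)$ \emph{pure} if $f$ restricts to an isomorphism between corners that carry the state. For $N=\CC$ this says that $\w$ is pure. An \emph{entropy functor} is a continuous, orthogonally affine solution of~\eqref{eq:functor} that vanishes on pure finite-index pairs. It is \emph{normalized} if forgetting an independent fair coin always costs $\log2$. Two factors are \emph{commensurable} if they are connected by a chain of finite-index inclusions and passages to corners.

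\begin{theorem}[A functorial characterization of entropy change (Theorem~\ref{thm:main}, Corollary~\ref{cor:unique}, and Theorem~\ref{thm:domain} in body)]\label{thm:intro}
\leavevmode
\begin{enumerate}
\item Fix a commensurability class of factors. On finite-index morphisms between multifactors with summands in this class, the entropy functors are exactly the functors
\[
H=cS+Q^\mu,
\]
where $c\in\R$ and $\mu$ is a charge. Both $c$ and $\mu$ are determined by $H$.
\item On all finite-index morphisms of multifactors, $S$ is the only normalized entropy functor that is conjugation invariant.
\item Suppose a category of multifactors and normal unital $*$-homomorphisms contains all finite-index morphisms, is closed under direct sums, and carries a normalized entropy functor. Then all its morphisms have finite index.
\end{enumerate}
\end{theorem}

For the inclusion $f$ of a subfactor $N\subseteq M$ with minimal expectation $E$ and minimal index $[M:N]_0$, the functor $S$ is
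\begin{equation}\label{eq:introS}
S_f(\w)=\tfrac12\log[M:N]_0-D(\w\,\|\,\w\circ E),
\end{equation}
where $D$ is Araki's relative entropy. A charge assigns a real number to each irreducible subfactor, additively under fusion, and $Q^\mu_f(\w)$ is its expected value. Conjugation invariance says that an irreducible subfactor and its basic construction have the same entropy change in states that are invariant under their expectations. Charges vanish in finite dimensions, but not in general (Example~\ref{ex:charge}).

The two terms of~\eqref{eq:introS} are familiar, and their relationship has been studied since Pimsner and Popa~\cite{PP}. The new statement is the converse: the index and the relative entropy both follow from the axioms of an entropy functor. These axioms contain no inequality and no rule for tensor products. This distinguishes Theorem~\ref{thm:intro} from Longo's recent characterization of $D$ on arbitrary von~Neumann algebras~\cite{Lo26}, which assumes monotonicity under all channels. In part~3, not even the existence of a conditional expectation is assumed.

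Section~\ref{sec:states} recalls the index and relative entropy and defines $S$. Section~\ref{sec:functors} introduces entropy functors, charges, and the cocycle $J$. Section~\ref{sec:faddeev} proves the uniqueness of this cocycle, using a theorem of Kalton for finite algebras and Haagerup's reduction for type~III. Section~\ref{sec:main} proves Theorem~\ref{thm:intro} and ends with a comparison to other axiomatizations.

\section{States and finite-index morphisms}\label{sec:states}

All von~Neumann algebras are non-zero and have separable preduals. Functionals, conditional expectations, and $*$-homomorphisms are normal, and $*$-homomorphisms are unital. Composition is often written by juxtaposition, as in $\w f$. This section collects known facts and defines the functor to be characterized.

\begin{definition}[Basic definitions]
The cone of positive functionals on $M$ is denoted by $M_*^+$ and the set of states by $\mS(M)$. Both carry the norm topology. We write $\vf\perp\psi$ if $\vf,\psi\in M_*^+$ have orthogonal supports, $a\vf a^*:=\vf(a^*\,\cdot\,a)$, and $p^\perp:=1-p$. A \define{multifactor} is a von~Neumann algebra with finite-dimensional centre. A $*$-homomorphism $f:N\to M$ has \define{finite index} iff there are a conditional expectation $E:M\to f(N)$ and $\kappa>0$ with
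\begin{equation}\label{eq:PP}
E(x)\ge\kappa x\qquad\text{for all }x\in M^+.
\end{equation}
The \define{relative commutant} of $f$ is $C_f:=f(N)'\cap M$.
\end{definition}

\begin{definition}[Reductions and irreducible morphisms]
Let $q\in N$ and $e\in C_f$ be projections with $r:=ef(q)\ne0$. The \define{reduction} of $f$ by $q$ and $e$ is
\[
f_{q,e}:qNq\to rMr,\qquad x\mapsto rf(x).
\]
It \define{carries} $\w\in M_*^+$ iff $\w(r)=\w(1)$. A finite-index morphism $f$ between factors is \define{irreducible} iff $C_f=\CC$.
\end{definition}

We use standard index theory~\cite{Jo,Ko,BDH88,GL}. Finite-index morphisms of multifactors are closed under composition, direct sums, and reductions. Their relative commutants are finite-dimensional, and $C_{f_{q,e}}=(eC_fe)f(q)$. A minimal projection $e\in C_f$ lies under $f(q_e)$ for a unique minimal central projection $q_e\in N$, and $f_e:=f_{q_e,e}$ is irreducible. If $N$ and $M$ are factors, a unique expectation minimizes the Jones--Kosaki index. It is called the \emph{minimal expectation}, and its index is written $d(f)^2$.

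\begin{lemma}[The partial trace of a finite-index morphism]\label{lem:T}
One can associate to each finite-index morphism $f:N\to M$ of multifactors a positive map $T_f:M\to N$ with the following properties.
\begin{enumerate}
\item Write $\ker f=Nz^\perp$ and let $f^{-1}:f(N)\to Nz$ be the inverse of $f|_{Nz}$. Then $T_f(x)=t_f\,f^{-1}(E_f(x))$, where $t_f$ is a positive invertible central element of $Nz$ and $E_f$ is an expectation onto $f(N)$ satisfying~\eqref{eq:PP}.
\item If $N$ and $M$ are factors, then $E_f$ is minimal and $t_f=d(f)$.
\item $T_f(yx)=T_f(xy)$ for $y\in C_f$ and $x\in M$, and $T_{f_{q,e}}$ is the restriction of $T_f$ to $rMr$.
\item $T_{fg}=T_gT_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
See also~\cite{BDH14,GL}. For factors, items 1 and 2 are the definition. Item 3 consists of the traciality of the minimal expectation and the local index formula~\cite{Hi88,Lo89}, and item 4 is the multiplicativity of minimal expectations~\cite{KL,Lo92}.

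In general, let $p_i$ and $q_j$ be the minimal central projections of $M$ and $N$. Put $r_{ij}=p_if(q_j)$ and
\[
T_f(x):=\sum_{r_{ij}\ne0}T_{f_{q_j,p_i}}(r_{ij}xr_{ij}).
\]
The $r_{ij}$ are central in $C_f$, so items 1 and 3 follow block by block. For item 4, let $g:L\to N$, and let $o_l$ be the minimal central projections of $L$. Put $s=q_jg(o_l)$ and $r=p_if(s)$. As $i,j,l$ vary, the projections $r$ partition the identity. By items 1 and 3, each of $T_{fg}$ and $T_gT_f$ takes the same value at $rx$ as at $xr$. It therefore suffices to compare them on each $rMr$. There they agree by item 3 and the factor case, applied to $Lo_l\to sNs\to rMr$.
\end{proof}

We write $D(\vf\|\psi)$ for Araki's relative entropy of $\vf,\psi\in M_*^+$, with $D(0\|\psi)=0$. For matrices, it is $\mathrm{tr}\,\rho(\log\rho-\log\sigma)$.

\begin{lemma}[Properties of relative entropy {\cite[Chapter~5]{OP}}]\label{lem:D}
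\leavevmode
\begin{enumerate}
\item[\textup{(D1)}] $D(s\vf\|t\psi)=sD(\vf\|\psi)+s\vf(1)\log(s/t)$ for $s,t>0$, and $D(\vf\|\vf)=0$. If a projection $p$ commutes with $\vf$ and $\psi$, then $D(\vf\|\psi)$ is the sum of the relative entropies on $pMp$ and $p^\perp Mp^\perp$.
\item[\textup{(D2)}] $D$ is jointly lower semicontinuous, is non-increasing in its second argument, and does not increase under restriction to a subalgebra. It is infinite unless the support of $\vf$ lies under that of $\psi$. For states, $D(\vf\|\psi)\ge\frac12\|\vf-\psi\|^2$.
\item[\textup{(D3)}] (Donald's identity.) If $\w=\vf+\psi$, then for all $\xi\in M_*^+$,
\[
D(\vf\|\xi)+D(\psi\|\xi)=D(\w\|\xi)+D(\vf\|\w)+D(\psi\|\w).
\]
\item[\textup{(D4)}] (Petz's identity.) If $E:M\to N$ is a faithful conditional expectation and $\xi\in N_*^+$, then $D(\w\|\xi E)=D(\w|_N\|\xi)+D(\w\|\w E)$.
\end{enumerate}
\end{lemma}

Property (D4) is often stated for faithful $\xi$. The general case follows from (D2) on replacing $\xi$ by $\xi+\varepsilon\xi_0$, with $\xi_0$ faithful, and letting $\varepsilon\downarrow0$.

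\begin{definition}[The entropy change along a finite-index morphism]
For a finite-index morphism $f:N\to M$ of multifactors and $\w\in M_*^+$, set
\[
S_f(\w):=-D(\w\,\|\,\w fT_f).
\]
\end{definition}

Lemma~\ref{lem:T}, (D1), and (D4) give
\begin{align}
S_f(\w)&=\w f(\log t_f)-D(\w\|\w E_f),\label{eq:Sformula}\\
D(\w\|\xi T_f)&=D(\w f\|\xi)-S_f(\w)\qquad\text{for all }\xi\in N_*^+.\label{eq:chain}
\end{align}
Since $\w E_f\ge\kappa\w$, the function $S_f$ is bounded on states.

\begin{example}[Finite dimensions]
For finite-dimensional algebras, $T_f$ is the Hilbert--Schmidt adjoint of $f$. If $\w$ and $\w f$ have densities $\rho$ and $\sigma$, then $\w fT_f$ has density $f(\sigma)$. Thus $S_f(\w)=-\mathrm{tr}\,\rho\log\rho+\mathrm{tr}\,\sigma\log\sigma$, which is the functor of~\cite{Pa}.
\end{example}

\begin{example}[Forgetting a classical bit]
For the diagonal $\Delta_M:M\to M\oplus M$, one has $T_{\Delta_M}(x\oplus y)=x+y$. Hence
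\begin{equation}\label{eq:Sigma}
\Sigma_M(\vf,\psi):=S_{\Delta_M}(\vf\oplus\psi)=-D(\vf\|\vf+\psi)-D(\psi\|\vf+\psi).
\end{equation}
Put $\eta(s,t):=(s+t)\log(s+t)-s\log s-t\log t$. By (D1) and (D2),
\[
0\le\Sigma_M(\vf,\psi)\le\eta\big(\vf(1),\psi(1)\big),
\]
with equality on the left for orthogonal pairs and on the right for proportional pairs. When $\vf+\psi$ is a state, the gap on the right is the Holevo information.
\end{example}

\begin{example}[Entropy change is not a difference of entropies]\label{ex:shift}
Let $(M,\w)$ be the infinite tensor product of copies of the $n\times n$ matrices, $n\ge2$, with a faithful density matrix $\rho$. The shift $f(x)=1\otimes x$ has finite index and satisfies $\w f=\w$. Nevertheless,~\eqref{eq:Sformula} gives $S_f(\w)=-\mathrm{tr}\,\rho\log\rho>0$. So $S$ is not the difference of any real-valued function of states.
\end{example}

\begin{notation}[Categories of algebras and of probability spaces]
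A category $\bC$ of multifactors and $*$-homomorphisms is \define{admissible} iff it is closed under finite direct sums of objects and of morphisms, its objects are closed under taking corners, and it contains every finite-index morphism between its objects. The category $\Prob(\bC)$ consists of pairs $(M,\w)$ with $\w\in\mS(M)$ and the state-preserving morphisms of $\bC$. As in~\cite{Pa}, it is a discrete fibration over $\bC$. A functor from $\Prob(\bC)$ to the one-object category $\BR$ of real numbers under addition is a family of functions $H_f:\mS(M)\to\R$ satisfying~\eqref{eq:functor}.

We write $\vN$ for the category of all multifactors and finite-index morphisms. \define{Commensurability} is the equivalence relation on factors generated by $pMp\sim M$ for non-zero projections $p$, and by $N\sim M$ whenever there is a finite-index morphism $N\to M$. For a commensurability class $\mK$, the full subcategory $\vN_\mK\subseteq\vN$ consists of the finite direct sums of factors in $\mK$. Both categories are admissible.
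\end{notation}

\section{Entropy functors, charges, and mixing cocycles}\label{sec:functors}

We now state the axioms, exhibit two kinds of solutions, and isolate the cocycle that tells them apart. Throughout, $\bC$ is an admissible category.

\begin{definition}[Pure morphisms and entropy functors]
A finite-index morphism $f$ together with a state $\w$ is \define{pure} iff $\w$ is carried by a reduction of $f$ that is a $*$-isomorphism. An \define{entropy functor over $\bC$} is a functor $H:\Prob(\bC)\to\BR$ with the following properties.
\begin{enumerate}
\item (Continuity.) Each $H_f$ is continuous.
\item (Orthogonal affinity.) If $\w\perp\xi$ and $\w f\perp\xi f$, then
\[
H_f\big(t\w+(1-t)\xi\big)=tH_f(\w)+(1-t)H_f(\xi)\qquad\text{for all }t\in[0,1].
\]
\item (Purity.) $H_f(\w)=0$ whenever $(f,\w)$ is pure.
\end{enumerate}
We always extend $H_f$ to $M_*^+$ by $H_f(t\w)=tH_f(\w)$ for $t\ge0$.
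\end{definition}

Isomorphisms and projections $N_1\oplus N_2\to N_1$ are pure for every state. The diagonal $\Delta_M$ is pure for states of the form $\w\oplus0$ or $0\oplus\w$. The inclusion $pMp\oplus p^\perp Mp^\perp\to M$ is pure for states supported under $p$.

\begin{remark}[The axioms in finite dimensions]\label{rmk:fd}
For an orthogonally affine functor on finite-dimensional algebras, purity is equivalent to the condition in~\cite{Pa} that $H_{\CC\to M}$ vanish on pure states. That condition is the case $N=\CC$ of purity. Conversely, let $(f,\w)$ be pure and decompose $\w$ into orthogonal pure states $\w_i$. The $\w_if$ are again orthogonal and pure. Hence $H_f(\w_i)=0$ by~\eqref{eq:functor}, and so $H_f(\w)=0$.
\end{remark}

\begin{proposition}[Entropy change satisfies the axioms]\label{prop:S}
$S$ is an entropy functor over $\vN$.
\end{proposition}

\begin{proof}
Taking $\xi=\w fgT_g$ in~\eqref{eq:chain} and using $T_{fg}=T_gT_f$ gives~\eqref{eq:functor}. Next, apply (D3) with $\xi=(\vf+\psi)fT_f$ and evaluate the left side by~\eqref{eq:chain}. The result is
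\begin{equation}\label{eq:Sdefect}
S_f(\vf+\psi)-S_f(\vf)-S_f(\psi)=\Sigma_N(\vf f,\psi f)-\Sigma_M(\vf,\psi).
\end{equation}
This proves orthogonal affinity. It also gives $|S_f(\w+\delta)-S_f(\w)|\le C\|\delta\|+\eta(1,\|\delta\|)$ for states $\w$ and $\delta\in M_*^+$. Continuity follows, in the manner of~\cite{AF}, from
\begin{equation}\label{eq:jordan}
\w+(\w'-\w)_+=\w'+(\w'-\w)_-.
\end{equation}
Finally, suppose $f_{q,e}$ carries $\w$. Then $\w f$ is supported under $q$, so $r=ef(q)$ commutes with $\w fT_f$ by Lemma~\ref{lem:T}. That lemma and (D1) give $S_f(\w)=S_{f_{q,e}}(\w|_{rMr})$, which is zero if $f_{q,e}$ is an isomorphism.
\end{proof}

\begin{lemma}[First consequences of the axioms]\label{lem:first}
Let $H$ be an entropy functor over $\bC$, and let $f:N\to M$ and $g$ be morphisms of $\bC$.
\begin{enumerate}
\item $H_{f\oplus g}(\vf\oplus\psi)=H_f(\vf)+H_g(\psi)$.
\item $H_f$ is bounded on states, and hence continuous on $M_*^+$.
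\item $H_f(v\w v^*)=H_f(\w)$ for every unitary $v$ in $f(N)$ or in $C_f$.
\item If $f$ has finite index and $f_{q,e}$ carries $\w$, then $H_f(\w)=H_{f_{q,e}}(\w|_{rMr})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This is external affinity, obtained as in~\cite{Pa}. By orthogonal affinity and symmetry, we may assume $\psi=0$. Now apply~\eqref{eq:functor} and purity to $\pi_1(f\oplus g)=f\pi_1$, where $\pi_1$ denotes the first projection.

2. Fix a state $\w_0$. By continuity of $H_{f\oplus f}$ at $\w_0\oplus0$, there is $\varepsilon\in(0,1)$ such that its values at $(1-\varepsilon)\w_0\oplus\varepsilon\w$ and $\w_0\oplus0$ differ by at most $1$ for all states $\w$. By item 1, $|H_f(\w)-H_f(\w_0)|\le1/\varepsilon$.

3. The functor vanishes on automorphisms. Use $\Ad_{f(u)}f=f\Ad_u$ for $u\in N$, and $\Ad_vf=f$ for $v\in C_f$.

4. Put $N_0=qNq\oplus q^\perp Nq^\perp$ and $M_0=rMr\oplus r^\perp Mr^\perp$, omitting zero summands. Let $\iota_N,\iota_M$ be their inclusions into $N,M$, and let $\pi_N,\pi_M$ be their first projections. Since $f(N_0)$ commutes with $r$, the map $f$ restricts to a finite-index morphism $f_0:N_0\to M_0$. It satisfies $f\iota_N=\iota_Mf_0$ and $\pi_Mf_0=f_{q,e}\pi_N$. The four auxiliary maps are pure for the states induced by $\w$. So both sides of the claim equal $H_{f_0}(\w\iota_M)$.
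\end{proof}

\begin{definition}[Charges]
A \define{charge} on a commensurability class $\mK$ is a real function $\mu$ on the irreducible morphisms of $\vN_\mK$ such that
\begin{enumerate}
\item[(i)] $\mu(f)=0$ if $f$ is an isomorphism;
\item[(ii)] $\mu(f_{q,1})=\mu(f)$ for every non-zero projection $q$;
\item[(iii)] $\mu((fg)_e)=\mu(f)+\mu(g)$ for composable irreducible $f,g$ and every minimal projection $e\in C_{fg}$.
\end{enumerate}
For any morphism $f$ of $\vN_\mK$, let $h_f$ be the central element of $C_f$ with $h_fe=\mu(f_e)e$ for all minimal projections $e\in C_f$. Set $Q_f^\mu(\w):=\w(h_f)$.
\end{definition}

The element $h_f$ exists because equivalent minimal projections give morphisms $f_e$ that differ by an isomorphism, and these have the same charge by (i) and (iii).

\begin{proposition}[Charges are the affine entropy functors]\label{prop:charges}
The map $\mu\mapsto Q^\mu$ is a bijection from charges on $\mK$ onto the entropy functors $H$ over $\vN_\mK$ for which every $H_f$ is additive on $M_*^+$.
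\end{proposition}

\begin{proof}
Let $\mu$ be a charge. The minimal projections of $C_{f_{q,e}}$ are the non-zero elements $e_0f(q)$ with $e_0\le e$ minimal in $C_f$. The corresponding irreducible morphism is the reduction of $f_{e_0}$ by $qq_{e_0}$. Thus (ii) gives
\begin{equation}\label{eq:hred}
h_{f_{q,e}}=h_f\,ef(q).
\end{equation}
Together with (i), this proves purity. For functoriality, take minimal projections $e\in C_f$ and $e'\in C_g$ with $r=ef(e')\ne0$. The reduction of $fg$ by $q_{e'}$ and $r$ is the composite of the irreducible morphisms $(f_e)_{e',1}$ and $g_{e'}$. By~\eqref{eq:hred}, (ii), and (iii),
\[
h_{fg}r=\big(\mu(f_e)+\mu(g_{e'})\big)r=\big(h_f+f(h_g)\big)r.
\]
Summing over partitions of the identity gives $h_{fg}=h_f+f(h_g)$. So $Q^\mu$ is an additive entropy functor. It determines $\mu$ by its values on irreducible morphisms.

Conversely, let $H$ be additive. By Lemma~\ref{lem:first}(2), $H_f(\w)=\w(h_f)$ for a unique self-adjoint $h_f\in M$. By item 3 of that lemma, $h_f$ is a central element of $C_f$, and by item 4 it satisfies~\eqref{eq:hred}. For irreducible $f$, it is a scalar $\mu(f)$. Purity gives (i), equation~\eqref{eq:hred} gives (ii) and $h_fe=\mu(f_e)e$, and then~\eqref{eq:functor} gives (iii).
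\end{proof}

\begin{example}[A non-zero charge]\label{ex:charge}
Let $\mK$ be the class of the Powers factor of type $\mathrm{III}_\lambda$, with $0<\lambda<1$. Put $a(M)=1$ if $M$ has type $\mathrm{III}_\lambda$, and $a(M)=0$ otherwise. Then $\mu(f):=a(M)-a(N)$, for irreducible $f:N\to M$, is a charge. It is non-zero, because the modular automorphism of the Powers state at half its period fixes an index-two subfactor of type $\mathrm{III}_{\lambda^2}$.
\end{example}

\begin{definition}[Mixing cocycles]\label{defn:cocycle}
Let $R$ be a von~Neumann algebra with arbitrary centre. A \define{mixing cocycle} on $R$ is a continuous symmetric function $J:R_*^+\times R_*^+\to\R$ such that
\begin{enumerate}
\item[(a)] $J(t\vf,t\psi)=tJ(\vf,\psi)$ for $t\ge0$;
\item[(b)] $J(\vf,\psi)+J(\vf+\psi,\xi)=J(\psi,\xi)+J(\vf,\psi+\xi)$;
\item[(c)] $J(u\vf u^*,u\psi u^*)=J(\vf,\psi)$ for unitaries $u\in R$;
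\item[(d)] $J(\vf,\psi)=0$ if $\vf\perp\psi$, and in particular if $\psi=0$.
\end{enumerate}
\end{definition}

Continuity at zero and (a) give a bound $|J(\vf,\psi)|\le C(\|\vf\|+\|\psi\|)$. Symmetry and (b) give
\begin{equation}\label{eq:four}
\begin{split}
&J(\vf_1+\vf_2,\psi_1+\psi_2)+J(\vf_1,\vf_2)+J(\psi_1,\psi_2)\\
&\qquad=J(\vf_1+\psi_1,\vf_2+\psi_2)+J(\vf_1,\psi_1)+J(\vf_2,\psi_2).
\end{split}
\end{equation}
In particular, by (d),
\begin{equation}\label{eq:blocks}
J(\vf_1+\vf_2,\psi_1+\psi_2)=J(\vf_1,\psi_1)+J(\vf_2,\psi_2)\quad\text{if }\ \vf_1+\psi_1\perp\vf_2+\psi_2.
\end{equation}

Although $H_f$ need not be a difference of quantities attached to $N$ and $M$, its failure to be additive always is. This is our substitute for the initial object.

\begin{lemma}[The mixing cocycle of an entropy functor]\label{lem:J}
Let $H$ be an entropy functor over $\bC$, and put $J_M(\vf,\psi):=H_{\Delta_M}(\vf\oplus\psi)$. For every morphism $f:N\to M$ of $\bC$,
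\begin{equation}\label{eq:defect}
H_f(\vf+\psi)-H_f(\vf)-H_f(\psi)=J_N(\vf f,\psi f)-J_M(\vf,\psi).
\end{equation}
Each $J_M$ is a mixing cocycle invariant under all automorphisms of $M$, and
\begin{equation}\label{eq:Jsum}
J_{M_1\oplus M_2}(\vf_1\oplus\vf_2,\psi_1\oplus\psi_2)=J_{M_1}(\vf_1,\psi_1)+J_{M_2}(\vf_2,\psi_2).
\end{equation}
\end{lemma}

\begin{proof}
We use~\eqref{eq:functor} and Lemma~\ref{lem:first}(1) throughout. Evaluating $H$ on $\Delta_Mf=(f\oplus f)\Delta_N$ gives~\eqref{eq:defect}. When $f$ is an automorphism, this is the stated invariance. Evaluating $H$ on $(\Delta_M\oplus\id)\Delta_M=(\id\oplus\Delta_M)\Delta_M$ gives (b). Symmetry holds because the flip of $M\oplus M$ fixes $\Delta_M$. Equation~\eqref{eq:Jsum} holds because $\Delta_{M_1\oplus M_2}$ and $\Delta_{M_1}\oplus\Delta_{M_2}$ differ by an isomorphism. If $\vf\perp\psi$, orthogonal affinity gives $J_M(\vf,\psi)=J_M(\vf,0)+J_M(0,\psi)$, which is zero by purity. Continuity is Lemma~\ref{lem:first}(2), and (a) holds by definition.
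\end{proof}

\section{A Faddeev theorem for factors}\label{sec:faddeev}

By Proposition~\ref{prop:S} and Lemma~\ref{lem:J}, $\Sigma_M$ is an automorphism-invariant mixing cocycle. This section proves the converse. The statement concerns a single algebra and involves no functors.

\begin{theorem}[Uniqueness of the mixing cocycle]\label{thm:faddeev}
Let $M$ be a factor with separable predual, and let $J$ be a mixing cocycle on $M$ that is invariant under all automorphisms. Then $J=c\Sigma_M$ for some $c\in\R$.
\end{theorem}

Call a mixing cocycle \define{null} if $J(s\vf,t\vf)=0$ for all $\vf$ and all $s,t\ge0$. Call a von~Neumann algebra \define{mixing-rigid} if its only null mixing cocycle is zero.

\begin{lemma}[Removing the classical part]\label{lem:classical}
If $J$ is a mixing cocycle on a factor $M$, then $J-c\Sigma_M$ is null for some $c\in\R$.
\end{lemma}

\begin{proof}
Fix $\vf\in M_*^+$ and put $j(s,t)=J(s\vf,t\vf)$. The functions $\sum_{i=2}^nj(p_1+\dots+p_{i-1},p_i)$ of finite probability distributions are continuous and symmetric, and they satisfy the grouping rule. By Faddeev's theorem~\cite{Fa}, they are a real multiple of the Shannon entropy. Hence $J(s\vf,t\vf)=\gamma(\vf)\eta(s,t)$, where $\gamma(\vf)=J(\vf,\vf)/(2\log2)$.

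Taking $\psi_i=\vf_i$ in~\eqref{eq:four} shows that $\gamma$ is additive. It is also continuous and positively homogeneous, so it is evaluation at an element of $M$. This element is central by (c), and is therefore a scalar $c$.
\end{proof}

We use the following theorem of Kalton~\cite{Ka}, who proved it for all B-convex Banach spaces.

\begin{theorem}[Kalton's theorem on quasi-linear functionals]\label{thm:kalton}
Let $X$ be a real Hilbert space. Suppose $F:X\to\R$ satisfies $F(tx)=tF(x)$ for $t\in\R$, and
\[
|F(x+y)-F(x)-F(y)|\le C(\|x\|+\|y\|).
\]
Then there are a linear map $L:X\to\R$, possibly discontinuous, and a constant $C'$ with $|F(x)-L(x)|\le C'\|x\|$.
\end{theorem}

The theorem fails for $\ell^1$, and Ribe's counterexample is built from the Shannon entropy itself~\cite{Ri}. We therefore restrict the cocycle to $L^2$.

\begin{proposition}[Finite algebras]\label{prop:finite}
Every finite von~Neumann algebra $R$ is mixing-rigid.
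\end{proposition}

\begin{proof}
Let $J$ be a null mixing cocycle and $\tau$ a faithful tracial state. Let $X$ be the self-adjoint part of $L^2(R,\tau)$. We regard its positive cone $X_+$ as a subset of $R_*^+$. Since $\|x\|_1\le\|x\|_2$, we have $|J(x,y)|\le C(\|x\|_2+\|y\|_2)$.

\emph{Step 1: a bounded primitive.} Equip $X_+\times\R$ with the operations
\[
(x,a)+(y,b):=\big(x+y,\,a+b+J(x,y)\big),\qquad t(x,a):=(tx,ta)\quad(t\ge0).
\]
Addition is commutative, associative, and cancellative. The two distributive laws follow from (a) and from the assumption that $J$ is null. So this cone embeds in the real vector space of its formal differences, in which $\{0\}\times\R$ is a line. Choose a linear functional $\ell$ with $\ell(0,a)=a$, and put $F(x)=\ell(x,0)$. Then $F$ is positively homogeneous and
\begin{equation}\label{eq:primitive}
F(x)+F(y)-F(x+y)=J(x,y)\qquad(x,y\in X_+).
\end{equation}
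Extend $F$ to $X$ by $F(x)=F(x_+)-F(x_-)$. The identity
\[
(x+y)_++x_-+y_-=(x+y)_-+x_++y_+
\]
and the bound on $J$ show that Theorem~\ref{thm:kalton} applies. Subtracting a linear map preserves~\eqref{eq:primitive}, so we may assume $|F(x)|\le C'\|x\|_2$.

\emph{Step 2: an invariant primitive.} Consider all positively homogeneous solutions of~\eqref{eq:primitive} on $X_+$ that are bounded by a multiple of $\|\cdot\|_2$. Any two differ by a bounded linear functional on $X$, so they form a non-empty affine Hilbert space. By (c), the unitary group of $R$ acts on this space by conjugation. The action is isometric and has bounded orbits. The circumcentre of an orbit is a fixed point. We may thus assume $F(uxu^*)=F(x)$ for all unitaries $u$.

\emph{Step 3: the primitive is additive.} Given $x,y\in X_+$, put $\delta=y-x$. From $x+\delta_+=y+\delta_-$ we obtain
\[
F(y)-F(x)=F(\delta_+)-F(\delta_-)-J(x,\delta_+)+J(y,\delta_-).
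\]
This tends to zero as $y\to x$, so $F$ is continuous on $X_+$. By (d), $F$ is additive on elements with orthogonal supports. Approximation by simple functions shows that it is additive on positive central elements.

Let $x\mapsto x^\natural$ be the centre-valued trace. A projection $p$ is called monic if some central projection $z$ is a sum of finitely many, say $n$, projections equivalent to $p$. Equivalent projections in $R$ are unitarily conjugate, so $F(p)=F(z)/n=F(p^\natural)$. Every projection in $R$ is a countable orthogonal sum of monic projections~\cite[Proposition~8.2.1]{KR}. By continuity and the two additivity properties above, $F(x)=F(x^\natural)$ holds for all projections, and then for all $x\in R^+$ by the spectral theorem. Hence $F$ is additive on $R^+$. So $J$ vanishes on a dense set, and $J=0$.
\end{proof}

\begin{lemma}[Approximation by expected subalgebras]\label{lem:approx}
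Let $\Phi_n:R\to R_n$ be conditional expectations onto mixing-rigid subalgebras, whose units may differ from that of $R$. If $\|\vf\Phi_n-\vf\|\to0$ for all $\vf\in R_*^+$, then $R$ is mixing-rigid.
\end{lemma}

\begin{proof}
Let $J$ be a null mixing cocycle on $R$. The linear map $\vf\mapsto\vf\Phi_n$ from $(R_n)_*^+$ to $R_*^+$ preserves norms and orthogonality. It turns conjugation by a unitary $u\in R_n$ into conjugation by $u+1-1_{R_n}$. So $(\vf,\psi)\mapsto J(\vf\Phi_n,\psi\Phi_n)$ is a null mixing cocycle on $R_n$, and it vanishes. Now use the continuity of $J$.
\end{proof}

\begin{corollary}[Three classes of mixing-rigid algebras]\label{cor:rigid}
The following algebras are mixing-rigid:
\begin{enumerate}
\item semifinite algebras;
\item factors of type $\mathrm{III}_0$;
\item the crossed product $M\rtimes_\sigma G$ of any von~Neumann algebra $M$ by the discrete group $G=\mathbb{Z}[\frac12]\subset\R$, acting through the modular group $\sigma$ of a faithful state.
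\end{enumerate}
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lem:approx}. For item 1, compress by finite projections increasing to $1$ and use Proposition~\ref{prop:finite}. A factor of type $\mathrm{III}_0$ has expectations $\Phi_n$ onto semifinite subalgebras with $\vf\Phi_n\to\vf$ for all $\vf$~\cite[Proposition~8.3]{HS}, which gives item 2.

For item 3, let $\w_0$ be the dual state on the crossed product. Haagerup's reduction theorem~\cite[Theorem~2.1]{HJX} provides increasing finite subalgebras $R_n$ with weakly dense union, and $\w_0$-preserving expectations $\Phi_n$ onto them. The functionals $\w_0(\,\cdot\,a)$ with $a\in\bigcup_nR_n$ are dense in the predual, and each is fixed by $\Phi_n$ for large $n$. Thus $\vf\Phi_n\to\vf$ for all $\vf$.
\end{proof}

It remains to treat factors of type $\mathrm{III}_\lambda$ with $\lambda>0$. Item 3 does not apply directly, since $J$ is not defined on the crossed product. We will extend it by a limiting procedure, for which pointwise continuity has to be strengthened.

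\begin{lemma}[Automatic uniform continuity]\label{lem:uniform}
A mixing cocycle on a factor $M$ of type $\mathrm{III}_\lambda$, $0<\lambda\le1$, is uniformly continuous on bounded sets.
\end{lemma}

\begin{proof}
Let $(Z,\theta)$ be the flow of weights of $M$. It is the rotation flow of a circle if $\lambda<1$, and $Z=\CC$ if $\lambda=1$. The main theorem of Haagerup and St{\o}rmer~\cite{HS}, which extends~\cite{CS}, associates to each $\vf\in M_*^+$ an element $\widehat\vf\in Z_*^+$ of the same norm such that
\[
\widehat\vf\theta_s\ge\exp(-s)\widehat\vf\quad(s\ge0),\qquad\inf_{u\text{ unitary}}\|u\vf u^*-\psi\|=\|\widehat\vf-\widehat\psi\|.
\]
The inequality gives $\|\widehat\vf\theta_s-\widehat\vf\|\le2s\|\vf\|$. By the Kolmogorov--Riesz criterion, any bounded sequence $(\vf_n)$ has a subsequence with $\|\widehat\vf_{n+1}-\widehat\vf_n\|<2^{-n}$. Along this subsequence, we can choose unitaries $u_n$ inductively so that $u_n\vf_nu_n^*$ converges, say to $\vf$. If $\delta_n\to0$ in $M_*^+$, then along the subsequence
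\[
J(\delta_n,\vf_n)=J(u_n\delta_nu_n^*,u_n\vf_nu_n^*)\longrightarrow J(0,\vf)=0.
\]
Therefore $J(\delta,\vf)\to0$ as $\delta\to0$, uniformly for bounded $\vf$. By (b),
\[
J(\vf+\delta,\psi)-J(\vf,\psi)=J(\delta,\vf+\psi)-J(\delta,\vf).
\]
The claim follows from this identity, \eqref{eq:jordan}, and symmetry.
\end{proof}

\begin{proposition}[Extension to the crossed product]\label{prop:extension}
Let $M$ be a factor of type $\mathrm{III}_\lambda$, $0<\lambda\le1$, and let $\sigma$ be the modular group of a faithful state. Let $R=M\rtimes_\sigma G$, with $G=\mathbb{Z}[\frac12]$, and let $\Phi:R\to M$ be the canonical expectation. If $J$ is a $\sigma$-invariant null mixing cocycle on $M$, there is a null mixing cocycle $\widetilde J$ on $R$ such that
\[
\widetilde J(\vf\Phi,\psi\Phi)=J(\vf,\psi)\qquad\text{for all }\vf,\psi\in M_*^+.
\]
\end{proposition}

\begin{proof}
We adapt the F{\o}lner approximation used to prove nuclearity of amenable crossed products~\cite[Section~4.2]{BO}. Let $U_g\in R$ be the canonical unitaries, so that $U_gxU_g^*=\sigma_g(x)$, and let $(I_n)$ be a F{\o}lner sequence in $G$. For each $n$, choose isometries $v_g\in M$, indexed by $g\in I_n$, whose ranges partition the identity. Define the isometry
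\[
V_n:=|I_n|^{-1/2}\sum_{g\in I_n}v_gU_g^*\in R
\]
and the normal unital completely positive maps
\[
\Psi_n:M\to R,\quad\Psi_n(x)=V_n^*xV_n,\qquad
\Gamma_n:R\to M,\quad\Gamma_n(a)=|I_n|\,\Phi(V_naV_n^*).
\]
For a free ultrafilter $\mathcal U$, set
\[
\widetilde J(\w,\w'):=\lim_{n\to\mathcal U}J(\w\Psi_n,\w'\Psi_n).
\]
The maps $\w\mapsto\w\Psi_n$ are linear, positive, and contractive. So $\widetilde J$ is finite and symmetric, satisfies (a) and (b), and vanishes on proportional pairs. It is continuous by Lemma~\ref{lem:uniform}.

\emph{Step 1: asymptotic intertwining.} For $x\in M$ and $s\in G$,
\[
\Psi_n\Gamma_n(xU_s)=\frac1{|I_n|}\sum_{g,h\in I_n}U_g\Phi(U_g^*xU_sU_h)U_h^*=\frac{|I_n\cap(s+I_n)|}{|I_n|}\,xU_s.
\]
Thus $\Psi_n\Gamma_n$ preserves the dual state and is a contraction for the associated $2$-norm. It follows that $\Psi_n\Gamma_n(a)\to a$ strongly for all $a\in R$. Represent $R$ in standard form. For any vector $\xi$, the Kadison--Schwarz inequality gives
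\begin{equation}\label{eq:intertwine}
\begin{split}
\|\Gamma_n(a)V_n\xi-V_na\xi\|^2\le{}&\langle\Psi_n\Gamma_n(a^*a)\xi,\xi\rangle-2\,\mathrm{Re}\langle\Psi_n\Gamma_n(a)\xi,a\xi\rangle\\
&+\|a\xi\|^2\longrightarrow0.
\end{split}
\end{equation}
Every element of $R_*^+$ is a vector functional $\w_\xi$, and $\w_\xi\Psi_n=\w_{V_n\xi}|_M$.

\emph{Step 2: property (c).} Write a unitary of $R$ as $u=\exp(ia)$ with $a$ self-adjoint, and put $u_n=\exp(i\Gamma_n(a))\in M$. By~\eqref{eq:intertwine} and induction, $\Gamma_n(a)^jV_n\xi-V_na^j\xi\to0$ for each $j$. Hence $u_nV_n\xi-V_nu\xi\to0$, and
\[
\|(u\w u^*)\Psi_n-u_n(\w\Psi_n)u_n^*\|\longrightarrow0\qquad\text{for all }\w\in R_*^+.
\]
By Lemma~\ref{lem:uniform}, $\widetilde J$ inherits (c) from $J$.

\emph{Step 3: property (d).} Let $\w_\xi\perp\w_\zeta$, and let $p$ be the support of $\w_\xi$. Then $p\xi=\xi$ and $p\zeta=0$. Put $b_n=\Gamma_n(p)$, and let $p_n\in M$ be its spectral projection for $[\frac12,1]$. By~\eqref{eq:intertwine},
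\[
\|p_n^\perp V_n\xi\|\le2\|(1-b_n)V_n\xi\|\to0,\qquad\|p_nV_n\zeta\|\le2\|b_nV_n\zeta\|\to0.
\]
So the distance from $(\w_\xi\Psi_n,\w_\zeta\Psi_n)$ to the set of orthogonal pairs tends to zero. Lemma~\ref{lem:uniform} gives $\widetilde J(\w_\xi,\w_\zeta)=0$.

\emph{Step 4: $\widetilde J$ extends $J$.} Every isometry $v\in M$ is a strong limit of unitaries. Indeed, choose projections $q_j\uparrow1$ with $q_j\ne1$. Then $vq_j$ extends to a unitary, because all non-zero projections of $M$ are equivalent. By continuity, $J$ is invariant under conjugation by isometries. Now
\[
\vf\Phi\Psi_n=\frac1{|I_n|}\sum_{g\in I_n}v_g(\vf\sigma_g)v_g^*,
\]
and the $g$-th term is supported under $v_gv_g^*$. By~\eqref{eq:blocks} and $\sigma$-invariance,
\[
J(\vf\Phi\Psi_n,\psi\Phi\Psi_n)=\frac1{|I_n|}\sum_{g\in I_n}J(\vf\sigma_g,\psi\sigma_g)=J(\vf,\psi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faddeev}]
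By Lemma~\ref{lem:classical}, we may subtract a multiple of $\Sigma_M$ and assume that $J$ is null. If $M$ is semifinite or of type $\mathrm{III}_0$, then $J=0$ by Corollary~\ref{cor:rigid}. Otherwise, Proposition~\ref{prop:extension} extends $J$ to a null mixing cocycle on $M\rtimes_\sigma G$, which vanishes by the same corollary.
\end{proof}

\section{Characterizing entropy change}\label{sec:main}

We first classify the entropy functors on finite-index morphisms. We then show that the restriction to finite index is necessary.

\begin{theorem}[Classification of entropy functors]\label{thm:main}
Let $\mK$ be a commensurability class of factors with separable preduals. A functor $H:\Prob(\vN_\mK)\to\BR$ is an entropy functor if and only if there are $c\in\R$ and a charge $\mu$ on $\mK$ such that
\[
H_f(\w)=cS_f(\w)+Q_f^\mu(\w)
\]
for all $f$ and $\w$. The pair $(c,\mu)$ is unique.
\end{theorem}

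\begin{proof}
These functors satisfy the axioms by Propositions~\ref{prop:S} and~\ref{prop:charges}. Conversely, let $H$ be an entropy functor. By Lemma~\ref{lem:J} and Theorem~\ref{thm:faddeev}, $J_M=c_M\Sigma_M$ for each factor $M\in\mK$. Taking $\psi=\vf$ in~\eqref{eq:defect} gives
\[
J_N(\vf f,\vf f)=J_M(\vf,\vf).
\]
For a finite-index morphism between factors, this says $c_N=c_M$. For the inclusion $pMp\oplus p^\perp Mp^\perp\to M$ and a state supported under $p$, it says $c_{pMp}=c_M$, by~\eqref{eq:Jsum}. So $c_M$ is a constant $c$ on $\mK$. By~\eqref{eq:Jsum} again, $J_M=c\Sigma_M$ for every object of $\vN_\mK$.

Comparing~\eqref{eq:defect} with~\eqref{eq:Sdefect}, we see that $H_f-cS_f$ is additive for every $f$. By Proposition~\ref{prop:charges}, $H-cS=Q^\mu$ for a unique charge $\mu$. Finally, $Q^\mu$ vanishes on diagonals, so $c\log2=H_{\Delta_M}(\frac12\w\oplus\frac12\w)$ determines $c$.
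\end{proof}

The same proof applies to the admissible category of finite-dimensional algebras. There every irreducible morphism is an isomorphism, so $\mu=0$. With Remark~\ref{rmk:fd}, this recovers the theorem of~\cite{Pa}, whose non-negativity axiom is needed only for the sign of $c$.

\begin{definition}[Normalization and conjugation invariance]
An entropy functor $H$ is \define{normalized} iff $H_{\Delta_M}(\frac12\w\oplus\frac12\w)=\log2$ for all factors $M$ and states $\w$. For an irreducible morphism $f:N\to M$, let $\bar f:M\to M_1$ be the Jones basic construction. It is irreducible and $d(\bar f)=d(f)$. The functor $H$ is \define{conjugation invariant} iff $H_f(\w)=H_{\bar f}(\w')$ for all irreducible $f$ and all states with $\w=\w E_f$ and $\w'=\w'E_{\bar f}$.
\end{definition}

\begin{corollary}[A characterization of $S$]\label{cor:unique}
In Theorem~\ref{thm:main}, $H$ is conjugation invariant if and only if $\mu=0$. The functor $S$ is the only normalized, conjugation invariant entropy functor over $\vN$.
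\end{corollary}

\begin{proof}
Let $f$ be irreducible. The Jones projection $e$ is a minimal projection of $C_{\bar ff}$, and $(\bar ff)_e$ is an isomorphism. Hence $\mu(\bar f)=-\mu(f)$. For states $\w,\w'$ as in the definition,~\eqref{eq:Sformula} gives
\begin{equation}\label{eq:index}
H_f(\w)=c\log d(f)+\mu(f),\qquad H_{\bar f}(\w')=c\log d(f)-\mu(f).
\end{equation}
This proves the first claim. It follows that a normalized, conjugation invariant entropy functor over $\vN$ agrees with $S$ over every $\vN_\mK$.

Now let $f:N\to M$ be any morphism of $\vN$. If minimal central projections $p\in M$ and $q\in N$ satisfy $pf(q)\ne0$, then $Mp$ and $Nq$ are commensurable. So, up to isomorphism, $f$ is a projection onto a direct summand followed by a direct sum of morphisms from the categories $\vN_\mK$. Purity and Lemma~\ref{lem:first}(1) give $H_f=S_f$.
\end{proof}

\begin{physics}[Superselection sectors and chemical potentials]
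Adding the two equations in~\eqref{eq:index} gives $c$ times the logarithm of the Jones index. So every entropy functor with $c\ne0$ determines the index of irreducible subfactors. The term $\mu$ is additive under fusion and odd under conjugation, like the chemical potential in Longo's free energy formula~\cite{Lo01}. In many cases it vanishes without any symmetry assumption. If $f$ is an irreducible endomorphism, then $h_{f^n}=n\mu(f)$. Thus $\mu(f)=0$ as soon as some power of $f$ has an isomorphism among its reductions. This applies to every simple object in a fusion category of endomorphisms, and so to the sectors of a completely rational conformal net.
\end{physics}

For the last theorem, we need to construct a conditional expectation from an entropy function. We use Araki's perturbation theory~\cite{Ar73,Ar77}, \cite[Chapter~12]{OP}, in the following form.

\begin{lemma}[Perturbation of a state]\label{lem:perturb}
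Let $\vf$ be a faithful state on $M$ and let $k\in M$ be self-adjoint. There is a unique faithful $\vf^k\in M_*^+$ whose Connes cocycle $w_t$ with respect to $\vf$ solves $w_t'=iw_t\sigma_t^\vf(k)$ in the $\sigma$-weak sense, with $w_0=1$. It satisfies
\[
D(\w\|\vf^k)=D(\w\|\vf)-\w(k)\qquad\text{for all }\w\in\mS(M).
\]
If $k_n\to k$ strongly and boundedly, then $\vf^{k_n}\to\vf^k$ in norm. If $k$ is entire analytic for $\sigma^\vf$, then $\vf^k\le C\vf$ for some $C$.
\end{lemma}

\begin{proposition}[An entropy function forces finite index]\label{prop:index}
Let $N\subseteq M$ be an arbitrary unital inclusion of multifactors. Suppose $H_0:M_*^+\to\R$ is continuous, positively homogeneous, and invariant under conjugation by the unitaries of $N$, and that
\begin{equation}\label{eq:H0}
H_0(\alpha+\beta)-H_0(\alpha)-H_0(\beta)=\Sigma_N(\alpha|_N,\beta|_N)-\Sigma_M(\alpha,\beta)
\end{equation}
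for all $\alpha,\beta\in M_*^+$. Then $N\subseteq M$ has finite index.
\end{proposition}

\begin{proof}
By continuity at zero, $H_0$ is bounded on states. Fix a faithful state $\rho$ on $M$, put $\psi=\rho|_N$, and define
\[
\Lambda(\w):=D(\w|_N\|\psi)-H_0(\w)\qquad(\w\in\mS(M)).
\]
This function is lower semicontinuous, bounded below, and finite at $\rho$. Let $m$ be its infimum. For states $\w_0,\w_1$ and $\w_t=(1-t)\w_0+t\w_1$ with $0<t<1$, equation~\eqref{eq:H0}, (D1), and (D3) on $N$ give
\begin{equation}\label{eq:Lambda}
(1-t)\Lambda(\w_0)+t\Lambda(\w_1)=\Lambda(\w_t)+(1-t)D(\w_0\|\w_t)+tD(\w_1\|\w_t).
\end{equation}

\emph{Step 1: the minimizer of $\Lambda$.} Taking $t=\frac12$ and using (D2), we find
\[
\tfrac12\big(\Lambda(\w_0)+\Lambda(\w_1)\big)-m\ge\tfrac18\|\w_0-\w_1\|^2.
\]
So a minimizing sequence is Cauchy, and its limit $\vf$ has $\Lambda(\vf)=m$. Taking $\w_0=\vf$ and $\w_1=\w$ in~\eqref{eq:Lambda} gives $\Lambda(\w)-m\ge D(\w\|\w_t)$. Letting $t\to0$, we obtain
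\begin{equation}\label{eq:lower}
\Lambda(\w)\ge m+D(\w\|\vf)\qquad\text{for all }\w\in\mS(M).
\end{equation}
In particular, $D(\rho\|\vf)<\infty$, so $\vf$ is faithful. If $\w\le C\vf$, then $\vf=(1-t)\w'+t\w$ for some state $\w'$ and some $t\in(0,1)$. By~\eqref{eq:Lambda}, the corresponding average of the inequalities~\eqref{eq:lower} for $\w'$ and $\w$ is an equality of finite numbers. Thus equality holds in~\eqref{eq:lower} whenever $\w\le C\vf$.

\emph{Step 2: conjugating the minimizer.} Let $u\in N$ be a unitary that is entire analytic for $\sigma^\psi$, and put
\[
k:=-iu^*\tfrac{d}{dt}\sigma_t^\psi(u)\big|_{t=0}.
\]
This is a self-adjoint element of $N$. The Connes cocycle of $u^*\psi u$ with respect to $\psi$ is $u^*\sigma^\psi_t(u)$, which solves the equation in Lemma~\ref{lem:perturb}. Hence $u^*\psi u=\psi^k$. By the invariance of $H_0$,
\begin{equation}\label{eq:tilt}
\Lambda(\w)-\w(k)=\Lambda(u\w u^*)\ge m,
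\end{equation}
with equality for $\w=u^*\vf u$. We claim that $u^*\vf u=\vf^k$.

Choose self-adjoint elements $k_n\in M$, entire analytic for $\sigma^\vf$, that converge strongly and boundedly to $k$. The states $\nu_n=\vf^{k_n}/\vf^{k_n}(1)$ converge in norm, and each is dominated by a multiple of $\vf$. By the equality case of~\eqref{eq:lower} and by~\eqref{eq:tilt},
\[
0\le D(\nu_n\|\vf)-\nu_n(k)=\nu_n(k_n-k)-\log\vf^{k_n}(1).
\]
In the limit, this gives $\vf^k(1)\le1$. On the other hand, for $\w=u^*\vf u$,
\[
D\big(\w\,\big\|\,\vf^k/\vf^k(1)\big)-\log\vf^k(1)=D(\w\|\vf)-\w(k)\le\Lambda(\w)-m-\w(k)=0.
\]
The left side is a sum of two non-negative terms, so both vanish. This proves the claim.

\emph{Step 3: the conditional expectation.} By the claim, $u^*\sigma_t^\vf(u)$ is the cocycle of $\vf^k$ with respect to $\vf$. So $\sigma_t^\vf(u)$ and $\sigma_t^\psi(u)$ have the same derivative $iuk$ at $t=0$. This applies to each of the analytic unitaries $\sigma_s^\psi(u)$, which depend differentiably on $s$ in norm. Hence $s\mapsto\sigma_{-s}^\vf\sigma_s^\psi(u)$ has zero $\sigma$-weak derivative, and $\sigma_s^\vf(u)=\sigma_s^\psi(u)$ for all $s$. The analytic unitaries generate $N$, so $\sigma^\vf$ restricts to $\sigma^\psi$ on $N$.

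By Takesaki's theorem~\cite{Ta}, a subalgebra invariant under $\sigma^\vf$ is the range of a faithful $\vf$-preserving conditional expectation. Call it $E:M\to N$. The states $\vf|_N$ and $\psi$ have the same modular group, so they differ by a central density. Since the centre of $N$ is finite-dimensional, $\vf|_N\le C_0\psi$ for some $C_0$.

\emph{Step 4: the index bound.} Let $\w$ be a state dominated by a multiple of $\rho$, so that $D(\w|_N\|\psi)<\infty$. By~\eqref{eq:lower}, (D4), (D2), and (D1),
\[
D(\w|_N\|\psi)-H_0(\w)-m\ge D(\w\|\vf)\ge D(\w|_N\|\psi)-\log C_0+D(\w\|\w E).
\]
Thus $D(\w\|\w E)\le-\log\kappa$, with $\kappa>0$ independent of $\w$. Such states are dense, so the bound holds for all states by lower semicontinuity.

Given a non-zero projection $p\in M$, choose $\w$ with $\w(p)=1$. Restricting to the algebra generated by $p$ gives $-\log\w(E(p))\le D(\w\|\w E)$, and so $\|E(p)\|\ge\kappa$. By the spectral theorem, $\|E(y)\|\ge\kappa\|y\|$ for all $y\in M^+$. For $x\in M^+$ and $\varepsilon>0$, take
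\[
y=(E(x)+\varepsilon)^{-1/2}\,x\,(E(x)+\varepsilon)^{-1/2}.
\]
Then $\|E(y)\|\le1$, so $\kappa x\le E(x)+\varepsilon$. Letting $\varepsilon\to0$ proves~\eqref{eq:PP}.
\end{proof}

\begin{theorem}[Finite index is the largest possible domain]\label{thm:domain}
Let $\bC\supseteq\vN$ be a category of multifactors and $*$-homomorphisms that is closed under finite direct sums. If there is a normalized entropy functor over $\bC$, then $\bC=\vN$.
\end{theorem}

\begin{proof}
The category $\bC$ is admissible. Let $H$ be such a functor. By Theorem~\ref{thm:faddeev}, normalization, and~\eqref{eq:Jsum}, $J_M=\Sigma_M$ for every multifactor $M$. Let $f:N\to M$ be a morphism of $\bC$. By (D1), $\Sigma_N(\alpha f,\beta f)$ is the value of $\Sigma_{f(N)}$ on the restrictions of $\alpha$ and $\beta$. So Lemma~\ref{lem:first} and~\eqref{eq:defect} show that $H_0=H_f$ satisfies the hypotheses of Proposition~\ref{prop:index} for the inclusion $f(N)\subseteq M$.
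\end{proof}

\begin{remark}[Comparison with earlier work]
Faddeev~\cite{Fa} and Baez, Fritz, and Leinster~\cite{BFL} treat finite classical systems, and Parzygnat~\cite{Pa} treats finite quantum systems. Our axioms are taken from~\cite{Pa}, with the pure-state condition put in relative form and non-negativity dropped. Later characterizations include that of classical conditional entropies by Rubboli, Haapasalo, and Tomamichel~\cite{RHT}, and that of an adjusted von~Neumann entropy by Bayeh and Kornell~\cite{BK}, who also discuss a categorical axiomatization due to Nakahira. These concern finite systems. We know of no earlier uniqueness theorem for the entropy change along subfactors of type~II or~III.

Relative entropy has its own axiomatic history, which includes the theorems of Petz~\cite{Pe} and of Wilming, Gallego, and Eisert~\cite{WGE} for matrix algebras. Longo~\cite{Lo26} characterizes $D$ on all von~Neumann algebras by monotonicity under normal unital completely positive maps and lower semicontinuity, together with either two tensor product axioms or the identity (D4). His theorem needs no assumption on centres or preduals, whereas ours does. On the other hand, an entropy functor does not come with a monotone divergence to which his theorem could be applied. By~\eqref{eq:defect}, monotonicity of $J$ under restriction amounts to concavity of $H_f$, and for $c\ge0$ this is one of our conclusions. Tensor powers, on which his proof rests, are also unavailable within a general commensurability class.

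The link between entropy and index is due to Pimsner and Popa~\cite{PP}, and it was extended to the minimal index by Hiai~\cite{Hi90}. The quantity $D(\w\|\w E)$ and its bounds by the index are studied by Xu~\cite{Xu}, by Gao, Junge, and LaRacuente~\cite{GJL}, and by Longo and Witten~\cite{LW}. These works start from a conditional expectation or a trace, whereas Proposition~\ref{prop:index} constructs the expectation. The closest precedent for the functor $S$ is Longo's physical Hamiltonian of a finite-index bimodule~\cite{Lo18}. He shifts the modular Hamiltonian by the logarithm of the matrix dimension, and he singles out this shift by functoriality and conjugation symmetry. Our conjugation invariance follows his idea. In his setting the modular dynamics is given, while in Theorem~\ref{thm:main} the entire dependence on the state is derived from the axioms.
\end{remark}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
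\end{document}
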